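# WHICH VARIABLES SHOULD A ROBUST PREDICTOR KEEP?

Claude

*Autonomous unpublished manuscript*

# THE MINIMAX BLANKET OF A CAUSAL GRAPH

## ABSTRACT

Within one environment, a predictor needs only the Markov blanket of its target. We show that this fails when some causal mechanisms can shift arbitrarily. On a five-node graph, a variable that is redundant in every single environment lowers the worst-case squared error from nearly the variance of the target to nearly zero. This raises the question: *which variables does a minimax predictor need?* Call a set of covariates *minimax sufficient* if discarding the others never raises the minimax risk, for any model on the graph and any convex loss. The loss may depend on the retained covariates, as subgroup weights do. We give a necessary and sufficient graphical condition for this property. It covers every known DAG without hidden variables, for bounded real-valued variables and uniformly continuous or piecewise constant stable densities. It yields a unique smallest sufficient set, the *minimax blanket*, computable in polynomial time. Each of its members is indispensable for some weighted squared loss, and for an explicit part of the blanket no weights are needed. The proof determines exactly which inputs a worst-case environment must use. This also gives a complete criterion for the value of information in finite, single-utility influence diagrams with no edge between decisions, without assuming solubility.

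## 1 INTRODUCTION

A deployed predictor often meets data that differ from its training data. A causal graph describes such shifts by separating *stable* mechanisms from *mutable* ones. For example, the response of a biomarker to a disease may be stable, while treatment and measurement policies change between hospitals. The goal is then to minimize the worst-case risk over the mutable mechanisms.

Most existing methods pursue this goal by removing information. Invariant prediction keeps covariates given which the law of the target is stable (Rojas-Carulla et al., 2018; Pfister et al., 2021). Graph surgery intervenes on the mutable variables (Subbaswamy et al., 2019). Liu et al. (2023) asked which subset of the stable variables a surgery predictor should retain. They gave a graphical condition under which all of them should be retained, and a search over subsets for the other cases. Kühne et al. (2026) gave sufficient conditions for the stable blanket to be optimal among all predictors. These results leave open the question behind them: *on an arbitrary graph, which variables does the best of all predictors need?*

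The answer differs from the single-environment one. A minimax predictor must perform well on mixtures of environments. In a mixture, a distant variable can reveal which policy generated a child of the target, and hence reveal the target. Whether the worst case can avoid this leak depends on what each mutable mechanism can observe.

**Contributions.** Under Assumptions 2.1 and 2.2 below, we prove the following.

1. We characterize all minimax sufficient sets graphically, for losses that may depend on the retained covariates (Thm. 3.4).
2. We show that there is a unique smallest such set and compute it in polynomial time. None of its members can be dropped for all weighted squared losses, even if every other covariate is kept (Thm. 3.5).
3. We determine exactly which inputs a worst-case environment needs (Thm. 3.2). For influence diagrams with no edge between decisions, this settles the materiality problem studied by Lee & Bareinboim (2020) and Carey et al. (2024).

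## 2 PRELIMINARIES AND BACKGROUND

**Problem Setup & Notations.** Let $G$ be a DAG over a target $Y$ and $d$ covariates $\mathbf X=\mathbf X_S\cup\mathbf X_M$. The nodes in $\mathbf X_M$ are mutable. All other nodes, including $Y$, are stable. Write $\mathrm{Fa}(W):=\{W\}\cup\mathrm{Pa}(W)$. For a loss $\ell$ and a set $T\subseteq\mathbf X$, define

$$V(T):=\inf_f\ \sup_e\ \mathbb E^e\big[\ell(Y,\mathbf X,f(\mathbf X_T))\big],$$

where $f$ ranges over all measurable predictors and $e$ over all environments.

**Assumption 2.1** (Causal Model). The graph is known and has no hidden variables. All variables take values in $[-2,2)$. A *model* fixes the conditional law of each stable node given its parents. An *environment* chooses these laws arbitrarily for the mutable nodes.

A *step function* is constant on the cells of a finite grid of intervals $[s,t)$. A function is *regular* if it is a uniform limit of step functions. Uniformly continuous functions are regular.

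**Assumption 2.2** (Regularity). Each stable mechanism has a regular density with respect to some fixed probability measure, which may be discrete. Predictions $a$ lie in a compact convex subset of a Euclidean space. The loss is continuous and convex in $a$, and regular in $(y,\boldsymbol x)$ uniformly in $a$.

**Definition 2.3** (Minimax Sufficiency). A set $T$ is *minimax sufficient* if $V(T)=V(\mathbf X)$ for every model and every loss of the form $\ell(y,\boldsymbol x_T,a)$. A covariate $v$ is *indispensable* for a given model and loss if $V(\mathbf X\setminus\{v\})>V(\mathbf X)$.

These losses include the squared loss and the weighted losses $w(\boldsymbol x_T)(y-a)^2$. Without mutable variables, the sufficient sets are the supersets of the Markov blanket.

**Graph Surgery Estimator.** Liu et al. (2023) choose among the predictors $f_{S_-}=\mathbb E[Y\mid \boldsymbol x_{S_-},do(\boldsymbol x_M)]$ with $S_-\subseteq S$. The predictor $f_S$ depends only on the *core* $U$, the set of covariates lying in $\mathrm{Fa}(Y)$ or in $\mathrm{Fa}(K)$ for a stable child $K$ of $Y$. The next example shows that neither this family nor the Markov blanket is enough.

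**Example 1.** Consider $Y\to B\to K$, $Y\to K$ and $A\to W\to K$, with $A,B$ mutable. Fix $k\geq2$ and $0<\delta<1$, and read $A,B$ as elements of $\mathbb Z_k$ through a grid.

- Let $Y=\zeta+\delta L/k$, where $\zeta=\pm1$ and $L\in\{0,\dots,k-1\}$ are independent and uniform.
- Let $W$ encode the unordered pair $\{A,A'\}$, where $A'$ is uniform on $\mathbb Z_k\setminus\{A\}$. Let $\mathrm{sgn}_W$ be $+1$ on its smaller element and $-1$ on the other.
- Let $K$ report whether $B-L\in W$. It also reports $\zeta\,\mathrm{sgn}_W(B-L)$ if so, and $\zeta$ otherwise.

In every environment, $Y\perp A\mid W,B,K$. Yet a predictor that decodes $K$ with $\mathrm{sgn}_W(A)$ recovers $\zeta$ unless $B-L=A'$. For the squared loss this gives

$$V(\mathbf X)\le\big(2/\sqrt{k-1}+\delta\big)^2.$$

Now mix the environments $A=a,\ B=L+a$ uniformly over $a$. In this mixture, $\zeta$ is independent of $(W,B,K)$, so

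$$V(\{W,B,K\})\ge(1-\delta)^2.$$

Every $f_{S_-}$ obeys the same lower bound. Indeed, $b-L$ is uniform under $do(a,b)$, so $f_{S_-}$ takes values in $[0,\delta]$ in these environments.

## 3 METHODOLOGY

In Sec. 3.1 we determine what a worst-case environment must observe. In Sec. 3.2 we use this to characterize minimax sufficiency. In Sec. 3.3 we compute the smallest sufficient set. All proofs are in the appendix.

### 3.1 INPUTS OF A WORST-CASE ENVIRONMENT

For a mutable node $D$, let $I(D)$ be the set of stable nodes with a directed path to $D$ whose intermediate nodes, if any, are all mutable. We say that $D$ *sees* $I(D)$. Let $\bar G$ be obtained from $G$ by replacing the parents of each mutable $D$ with $I(D)$. It has no edge between mutable nodes.

In a *finite game*, each node of $\bar G$ has a finite range and each stable node has a fixed probability table. A *strategy* makes each mutable $D$ a function of $I(D)$.

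**Proposition 3.1.** *If the stable densities and the loss are step functions on a common grid, then every $V(T)$ equals the corresponding minimax risk of the finite game on the cells.*

Fix $T\subseteq\mathbf X$, and add to $\bar G$ a formal stable node $\star$ with parents $T\cup\{Y\}$. We grow sets $F(D)\subseteq I(D)$, starting from empty sets. The following notions refer to the current $F$.

- A node is *active* if it is $\star$ or an ancestor of $\star$ when each mutable $D$ keeps only the parents $F(D)$.
- The *scope* $\sigma(W)$ of a stable node $W$ consists of $W$, its stable parents, and the sets $F(A)$ of its mutable parents $A$.
- Two active stable nodes are *adjacent* if they lie in the scope of a common active node.
- The *region* $R(D)$ of an active mutable node is the connected component of $\star$ under this adjacency, after deleting $I(D)$.
- An active stable node $W$ is *open for $D$* if $\sigma(W)$ meets $R(D)$.

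Informally, $R(D)$ contains what matters to $D$ but is hidden from it. We apply two rules until neither adds anything.

**Rule 1.** If $D$ is active, $W$ is open for $D$, and $Z\in\sigma(W)\cap I(D)$, add $Z$ to $F(D)$.

**Rule 2** (used only when Rule 1 adds nothing). Let $D$ be active. Suppose that $\bar G$ has a path $v_1\to\dots\to v_m\to v_{m+1}=D$, with $m\ge1$, such that:

- the nodes $v_1,\dots,v_m$ are inactive;
- $R(D)$ meets $\sigma(v_1)$ if $v_1$ is stable, and meets $I(v_1)$ if $v_1$ is mutable.

Take a shortest such path. For each mutable $v_i$ with $i\ge2$, add $v_{i-1}$ to $F(v_i)$.

Denote the final sets by $F_T$.

**Theorem 3.2** (Worst-case Inputs).

1. *In every finite game, the law of $(Y,\mathbf X_T)$ under any strategy is also produced by a mixture of strategies in which each $D$ uses only $F_T(D)$.*
2. *There are a finite game and a function $\Psi(y,\boldsymbol x_T)$ such that exactly one strategy maximizes $\mathbb E\Psi$. In that strategy, each $D$ depends on every member of $F_T(D)$.*

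In particular, $F_T$ does not depend on the choices made in applying the rules.

*Remark.* The proof gives $Y$ no special role. It therefore applies to any influence diagram with one utility node $\star$ and no edge between decisions. Withholding an observation $Z$ from a decision $D$ lowers the optimal utility in some finite model if and only if $Z\in F(D)$.

### 3.2 IDENTIFICATION WITH MIN-MAX ANALYSIS

From now on, activity, regions and openness refer to $F_T$. We next identify the mechanisms whose behavior can be tied to the target.

**Definition 3.3** (Coupled and Needed Variables). The set $\mathcal I$ of *coupled* nodes is the smallest subset of $T\cap\mathbf X_M$ with two properties:

- it contains every $D\in T\cap\mathbf X_M$ that sees $Y$;
- it contains every $A\in T\cap\mathbf X_M$ with $F_T(A)\not\subseteq I(D)$ for some $D\in\mathcal I$.

The set $\mathrm{Need}(T)$ consists of:

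- **(N1)** the core $U$;
- **(N2)** the active mutable nodes that see $Y$;
- **(N3)** for each $D\in\mathcal I$ and each $W$ open for $D$, the covariates in $\mathrm{Fa}(W)$ that are mutable or seen by $D$.

**Theorem 3.4** (Graphical Condition for Minimax Sufficiency). *Under Assumptions 2.1 and 2.2, $T$ is minimax sufficient if and only if $\mathrm{Need}(T)\subseteq T$. Moreover, every $v\in\mathrm{Need}(T)\setminus T$ is indispensable for some model and some loss $\ell(y,\boldsymbol x_T,a)$.*

For sufficiency, we replace any mixture of strategies by one that has the same law of $(Y,\mathbf X_T)$ and satisfies $Y\perp\mathbf X\mid\mathbf X_T$. For necessity, we build a game in which every worst-case strategy discloses part of $Y$, and in which this disclosure can be hidden from a predictor that lacks $v$.

### 3.3 THE MINIMAX BLANKET AND ITS COMPLEXITY

The map $T\mapsto\mathrm{Need}(T)$ must be iterated. Once a variable is retained, it can affect the loss, and the environment may then need further inputs.

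---

**Algorithm 1** Identification of the minimax blanket $T^*$.

**INPUT:** the DAG $G$ and the mutable set $\mathbf X_M$.

1. Set $T\leftarrow U$.
2. Compute $F_T$ by Rules 1 and 2, and then compute $\mathrm{Need}(T)$.
3. If $\mathrm{Need}(T)\subseteq T$, return $T^*=T$. Otherwise set $T\leftarrow T\cup\mathrm{Need}(T)$ and go to step 2.

---

There are at most $d+1$ rounds, each with $O(d^2)$ rule applications. Each application requires only graph searches, so the running time is polynomial in $d$.

**Theorem 3.5** (Minimax Blanket). *Under Assumptions 2.1 and 2.2:*

1. *$T^*$ is minimax sufficient and is contained in every minimax sufficient set.*
2. *Every $v\in T^*$ is indispensable for some model and some loss $w(\boldsymbol x_{T^*\setminus\{v\}})(y-a)^2$ with $w>0$.*
3. *One can take $w\equiv1$ if $v\in U$, or if $v\in\mathrm{Need}(\mathrm{Fa}(K)\setminus\{Y\})$ for a stable child $K$ of $Y$.*

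The graphical condition of Liu et al. (2023) says that no stable child of $Y$ descends from a mutable child of $Y$. Under it, no active mutable node sees $Y$ when $T=U$. The algorithm then returns $U$, which in this case is the stable blanket.

## 4 EXAMPLES

Each graph below contains $Y\to B\to K$ and $Y\to K$. The nodes $A,B,D$ are mutable and the others are stable. Thm. 3.5(3) covers all of $T^*$ in each row, so these sets are also the smallest for the unweighted squared loss.

| | Additional edges | $T^*$ |
|---|---|---|
| (a) | $Z\to B$ | $B,K$ |
| (b) | $A\to W\to K$ | $B,K,W,A$ |
| (c) | those of (b), and $W\to B$ | $B,K,W$ |
| (d) | those of (c), $Z\to D\to K$, and $Z\to K$ | $B,K,W,Z,D,A$ |
| (e) | those of (d), and $W\to D$ | $B,K,W,Z,D$ |

In (a), a member of the Markov blanket is useless. Row (b) is Example 1. If $A\to W$ is replaced by a long stable path, $A$ is still needed and the interior of the path is not. The minimax blanket can thus contain variables arbitrarily far from $Y$.

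In (c), the mechanism of $B$ can react to $W$ directly and need not be coordinated with that of $A$. In (d), coordination becomes necessary again through the coupled node $D$, which does not see $W$. In (e), both coupled nodes see $W$, and $A$ can be dropped.

## 5 CONCLUSION

We characterized minimax sufficiency on every fully observed DAG with real-valued mutable variables, and obtained a counterpart of the Markov blanket for arbitrary mechanism shifts. The results concern population risks. Two questions remain. We do not know whether the weights in Thm. 3.5(2) can always be removed. We also have not treated finite-valued mutable variables with mutable children, whose limited capacity invalidates Prop. 3.1.

## APPENDIX

## A RELATED WORKS

**Causal learning for domain generalization.** The closest works are Liu et al. (2023) and Kühne et al. (2026), discussed in Sec. 1. Their optimality arguments use an environment in which the discarded variables are useless, as do those of Rojas-Carulla et al. (2018) and Christiansen et al. (2022). Our sufficiency proof applies this idea to mixtures. Subbaswamy et al. (2022) and Kühne et al. (2026) observed, respectively, that interventional and stable-blanket predictors need not be minimax. Wang et al. (2021) bound the worst-case performance of a given predictor. **In contrast**, we determine which variables the optimal predictor needs, with a matching converse.

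**Value of information.** Rule 1 is a form of the requisite-observation test (Lauritzen & Nilsson, 2001). Van Merwijk et al. (2022) proved such a test complete for soluble diagrams, that is, diagrams solvable by backward induction. For insoluble diagrams, Lee & Bareinboim (2020) gave sufficient conditions for an observation to be redundant, and Carey et al. (2024) proved partial converses. Fixing irrelevant randomness and using parities as witnesses are ideas from this literature. Our construction makes all dependencies weak, so that new witnesses do not disturb earlier ones.

**Decentralized decisions.** Coupled nodes resemble the strategic relevance relation of Koller & Milch (2003). Conditioning on what all coupled nodes know, in Sec. C.1, follows the common-information idea of Nayyar et al. (2013).

## B APPENDIX FOR SEC. 3.1: INPUTS OF A WORST-CASE ENVIRONMENT

### B.1 PROOF FOR PROP. 3.1

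Given its cell, the position of a stable variable is independent of its parents. Draw in advance one position for each cell of each stable variable, together with the noise of the mutable mechanisms. The cell of $D$ is then a function of the cells of $I(D)$. On cells, every environment is therefore a mixture of strategies, and $V(T)$ is at most the finite value.

Conversely, the minimax theorem gives a mixture $\mu$ of strategies whose Bayes risk given $\mathbf X_T$ is the finite value. For each mutable $D$, identify the cell configurations of $I(D)$ with a cyclic group. In every cell of $D$, mark one point for each group element.

Draw a strategy from $\mu$ and independent uniform group elements $\pi_D$. Let $D$ take the cell prescribed by the strategy and, within it, the point marked by its input configuration plus $\pi_D$. For fixed draws this is an environment, since $D$ can decode the inputs of its mutable parents. After averaging over the $\pi_D$, the marks are independent of all cells. The Bayes risk of this mixture is thus the finite value, and it bounds $V(T)$ from below. $\square$

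Regular densities and losses are uniform limits of step densities and step losses: freeze them on the cells of a fine grid and renormalize the densities. The risks converge uniformly over predictors and environments. Also, every finite game arises from a step model. Hence **it suffices to prove all remaining results for finite games**.

### B.2 PROPERTIES OF REGIONS

Regions and sets of open nodes only grow as the rules are applied.

**Lemma B.1.** *Let $D$ be active. Part (a) holds at every stage, and the other parts hold at termination.*

*(a) Every active stable node outside $R(D)$ is an ancestor of $D$. In particular, the active children of $D$ lie in $R(D)$.*

*(b) The scope of a node open for $D$ lies in $R(D)\cup F(D)$.*

*(c) If a connected set $R\ni\star$ is disjoint from $F(D)$, then $R\subseteq R(D)$.*

*(d) If $Z\in F(D)$, then either $Z\in\mathrm{Fa}(W)$ for some $W$ open for $D$, or $Z$ entered some $F(A)$ before it entered $F(D)$.*

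*Proof.* (a) Take a directed path to $\star$ witnessing activity. Its consecutive stable nodes are adjacent. So it either starts in $R(D)$ or meets $I(D)$.

(b) The scope lies in $R(D)\cup I(D)$, and Rule 1 is exhausted.

(c) Follow a path in $R$ from $\star$ and apply (b) at each step.

(d) This is immediate if $Z$ was added by Rule 1. Otherwise $Z=v_i$ and $D=v_{i+1}$ on a path of Rule 2. Let $R$ be the region used in that application. Since the path is shortest, $D$ sees neither $R$ nor $v_1,\dots,v_{i-1}$. If $v_1$ is mutable, it sees a node of $R$, so by (c) the final $F(v_1)$ meets $R$. At termination, $R$ and the stable nodes among $v_1,\dots,v_{i-1}$ therefore form a connected set. This set avoids $I(D)$ and meets $\sigma(Z)$. Hence $Z$ is open for $D$. $\square$

### B.3 PROOF FOR THM. 3.2(1)

**Step 1: removing inactive nodes.** Fix a strategy and condition on the noise of all inactive stable mechanisms. We claim that

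$$\text{each active mutable }D\text{ is a function of active stable nodes outside }R(D).\tag{1}$$

We use induction in topological order. Active inputs of $D$ lie outside $R(D)$. An inactive input is a function of the active nodes $P$ that reach it through inactive nodes. Since Rule 2 is exhausted, a stable such $P$ lies outside $R(D)$, and a mutable one has $F(P)\cap R(D)=\varnothing$. In the latter case $R(D)\subseteq R(P)$ by Lemma B.1(c), so the induction hypothesis applies. This proves (1).

Substitute these functions into

$$\mathbb P\big((Y,\mathbf X_T)=t\big)=\sum \mathbf 1\{(y,\boldsymbol x_T)=t\}\prod_W p(x_W\mid pa_W).\tag{2}$$

The product is over the active stable nodes other than $\star$, and the sum is over their values. We regard (2) as a formal expression, defined for any functions satisfying (1). Call $D$ *restricted* if its function uses only $F(D)$.

**Step 2: restricting the active nodes.** Let $D$ be the first unrestricted active node in topological order. Let $O$ be a connected component of the active stable nodes outside $R(D)\cup F(D)$. By Lemma B.1(b), its set of neighbors $\partial O$ lies in $F(D)$.

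If $W$ is active and $\sigma(W)$ meets $O$, then $W\notin R(D)$, so $W$ is an ancestor of $D$. Its mutable parents are therefore restricted. Consequently, the product $\alpha$ of all such factors depends only on $(x_O,x_{\partial O})$. The rest of (2) depends on $x_O$ only through unrestricted nodes.

Let $A$ be unrestricted. Then $F(A)\cap O=\varnothing$, since otherwise the scope of an active child of $A$ would meet $O$. By Lemma B.1(b) and the connectedness of $O$, either $O\subseteq R(A)$, or $R(A)$ is disjoint from $O\cup\partial O$. So if $A$ uses $O$, condition (1) also allows it to use $\partial O$.

For each value $c$ of $\partial O$, draw $\tilde x(c)$ with probability proportional to $\alpha(\cdot,c)$. Choose it arbitrarily if this function vanishes. In all unrestricted functions, replace $x_O$ by $\tilde x(x_{\partial O})$. This preserves (1), and it preserves (2) on average.

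After treating each component $O$, the node $D$ is restricted. Repeat until all active mutable nodes are restricted, and make the inactive ones constant. The resulting functions are valid strategies, so (2) is again their true law. $\square$

### B.4 PARITY GAMES

In a *parity game*, each node holds finitely many bits in $\{\pm1\}$. A *character* is a product of bits. The table of a stable node $W\ne\star$ is proportional to

$$1+\sum_r\varepsilon_r r,\qquad \varepsilon_r>0,\quad\sum_r\varepsilon_r<1.$$

The sum runs over the *relations* of $W$. These are characters in the bits of $\mathrm{Fa}(W)$ that contain at least one bit of $W$. The normalizing constant does not depend on the parents, and every configuration of the stable bits has positive probability.

The *score* $\Psi$ is a function of the bits of $\mathrm{Pa}(\star)$. We call the characters in its Fourier expansion the relations of $\star$. A strategy is *optimal* if it maximizes

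$$\mathbb E\Psi=\mathbb E_0\Big[\Psi\prod_{W\ne\star}\Big(1+\sum_r\varepsilon_r r\Big)\Big].\tag{3}$$

Under $\mathbb E_0$ the stable bits are independent and uniform, and the mutable bits follow the strategy. Each term in the expansion of (3) uses at most one relation per stable node. Let $n$ be the number of stable nodes, including $\star$.

**Blocks and wires.** A game is *rigid* if it has exactly one optimal strategy. A *block* is an extension of a rigid game by new bits, relations and score terms, such that:

- the extended game is rigid, and the old mutable bits keep their optimal values;
- the new relations and the optimal values of the new mutable bits are characters in new bits only.

A *wire* from $Z$ to a mutable node $A$ is a product of bits of $A$ whose optimal value is a nonconstant character in the bits of $Z$. Call $F$ *realizable* if every rigid game admits a block, with bits only at active nodes, that contains a wire for every pair $Z\in F(A)$.

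**Keys.** Suppose $F$ is realizable. Starting from a rigid game, add as many blocks as needed, and call everything built so far *old*. A *key* at a stable node $N$ is either of the following:

- a new bit at $N$;
- a product of wires from $N$ to one mutable node, taken from $n+1$ blocks that supply no other key.

When $N\in\sigma(W)$, we can thus obtain a key at $N$ that is usable in relations of both $N$ and $W$. For a key of the second kind, the relation of $W$ uses the wires and that of $N$ uses their optimal value.

We will add new mutable bits, new score terms with small weights, and new relations with a common coefficient $\varepsilon$. Each new relation of a node $W\neq\star$ will be a product of keys and new mutable bits, containing at least one key at $W$.

**Lemma B.2.**

*(a) Suppose the old mutable bits take their optimal values. A term of (3) vanishes if some key at $N$ occurs in it exactly once, and none of its new mutable bits depends on $N$.*

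*(b) For small $\varepsilon$ and small new weights, the optimal strategies are exactly those that keep the old optimal values and, subject to this, maximize the new score.*

*Proof.* (a) If the key is a new bit, flipping it changes the sign of the term. Otherwise, note that the term contains at most $n$ old relations, each involving at most one of the key's $n+1$ blocks. Flip a bit of the key in an untouched block.

(b) Take $\varepsilon=0$ and no new score. Conditioning on the new stable bits shows that a strategy is optimal exactly when it keeps the old values. There are finitely many strategies, so all others remain suboptimal after a small perturbation.

It remains to show that the old score has the same mean under all strategies that keep the old values. Consider a term with an old score character and at least one new relation. Let $W$ be the topologically last node with a new relation in it. A key at $W$ occurs exactly once, and no new mutable bit in the term belongs to a node that sees $W$. By (a), the term vanishes. $\square$

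**Patterns.** Group the terms of a new score character by the set $\mathcal A$ of new relations they contain, including that character. Call $\mathcal A$ a *pattern*. Its contribution is

$$\varepsilon^{|\mathcal A|-1}\,\mathbb E_0\Big[\omega_{\mathcal A}\prod_{r\in\mathcal A}r\Big].\tag{4}$$

Here $\omega_{\mathcal A}>0$ is the product of the old factors of the remaining nodes. It does not depend on any new bit. A pattern *survives* if Lemma B.2(a) does not eliminate it.

Suppose that every surviving pattern contains one surviving pattern $\mathcal A_0$, and that all of them have the same new mutable bits. Suppose also that some strategy satisfies $\prod_{r\in\mathcal A_0}r\equiv1$. By (4), for small $\varepsilon$ the maximizers are exactly the strategies satisfying this equation. We then say that the score *forces* the equation.

**Circuits.** A *circuit* for an active node $D$ has one new relation $r_W$ for each $W$ open for $D$, built as follows.

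- For each $N\in\sigma(W)\cap R(D)$ with $N\ne W$, take a separate *linking key* at $N$. Multiply it into both $r_W$ and $r_N$.
- If $W\in I(D)$, also multiply $r_W$ by a key $o_W$ at $W$.

Every $W\in R(D)\setminus\{\star\}$ lies in the scope of a later active node, which is then open. So each relation other than $r_\star$ contains a key at its own node. The product of all the relations is $\prod_W o_W$, a character seen by $D$.

Call a subset of the circuit *balanced outside $\Lambda$* if each linking key located outside $\Lambda$ occurs in it zero or two times. Such subsets are closed under intersection. Since $R(D)$ is connected,

$$\text{the only subsets balanced outside }\varnothing\text{ are the empty set and the whole circuit.}\tag{5}$$

Fix an active child $W_D$ of $D$. By Lemma B.1(a), it is open for $D$.

### B.5 PROOF FOR THM. 3.2(2)

The empty $F$ is realizable. We show that both rules preserve realizability. One extra block supplies the wires for pairs already in $F$, so we need only construct the new wires.

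**Rule 1.** Let $Z\in\sigma(W)\cap I(D)$, with $W$ open for $D$. Build two circuits for $D$ with separate linking keys but the same keys $o_{W'}$, whose product we call $\chi$. Multiply their relations at $W_D$ by new bits $b$ and $b'$ of $D$, respectively. In the second circuit, also multiply the relation at $W$ by a further key $z$ at $Z$.

Take the sum of the two relations at $\star$ as the new score. By (5), each has only one surviving pattern, namely its whole circuit. This forces $b=\chi$ and $b'=\chi z$. The game is rigid, and $bb'$ is a wire from $Z$ to $D$.

**Rule 2.** Let $v_1,\dots,v_{m+1}=D$ be the chosen path, and let $N\in R(D)$ witness the condition at $v_1$. As the path is shortest, a mutable $v_i$ with $i\ge2$ sees no node of $R(D)$, and no path node other than $v_{i-1}$.

Build a circuit for $D$. Since Rule 1 is exhausted, we can make every $o_W$ from wires into $D$. Give each $v_i$ a new bit $b_i$. Multiply $r_{W_D}$ by $b_{m+1}$. Multiply $r_N$ by a further key $b_0$ at $N$, chosen to be usable by $v_1$ if $v_1$ is stable. Give each stable $v_i$ two relations, the *copy* $b_{i-1}b_i$ and the *bias* $b_i$. Put

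$$\Pi_j:=\prod_{i>j,\ v_i\text{ mutable}}b_{i-1}b_i .$$

Suppose a surviving pattern contains a relation of a stable $v_i$ with $i<m$. It must also contain the copy at the next stable path node, or else Lemma B.2(a) applies to $b_i$. Its path relations are therefore of one of three types:

- **(i)** none;
- **(ii)** the bias at some $v_j$, followed by all later copies;
- **(iii)** all copies.

*The first score is $r_\star$.* In types (i) and (ii), no new mutable bit in the pattern can depend on $R(D)$. By (5) the whole circuit is present. Then $b_0$ occurs once, and the pattern vanishes.

In type (iii), the circuit part must be balanced outside $\Lambda$, where $\Lambda=I(v_1)$ if $v_1$ is mutable and $\Lambda=\varnothing$ otherwise. There is a smallest such part containing $r_\star$. It contains $r_{W_D}$, because $\Lambda$ contains no descendant of $D$. Let $\chi$ be the product of its keys $o_W$. The first score thus forces

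$$\Pi_1\chi=1\quad(v_1\text{ stable}),\qquad\quad \Pi_1\chi\,b_1\chi'=1\quad(v_1\text{ mutable}),\tag{6}$$

where $\chi'$ is a character seen by $v_1$. One solution is

$$b_{m+1}=\chi b_m,\qquad b_i=b_{i-1}\ \ (v_i\text{ mutable},\ 2\le i\le m),\qquad b_1=\chi'\ \ (v_1\text{ mutable}).\tag{7}$$

*A second score, of much smaller weight, selects this solution.* Let $W_D=W_1,\dots,W_q=\star$ be the stable nodes on a path witnessing that $W_D$ is active. For $l<q$, take a key $k_l$ at $W_l$ usable by $W_{l+1}$. Set $k_0=b_{m+1}\chi$, which is a product of bits of $D$, and $k_q=1$. Give each $W_l$ the relation $k_{l-1}k_l$. The relation at $\star$ is the second score.

No mutable path node sees a descendant of $D$. A surviving pattern therefore contains all of these relations or none, and the analysis of the first score is unchanged. Now evaluate the second score on strategies satisfying (6).

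- Patterns of type (iii) contribute a constant, since (6) fixes the product of their new mutable bits.
- Patterns of the other types contain no circuit relation, by (5).
- Type (i) contributes a multiple of $\mathbb E_0[\omega\, b_{m+1}\chi]$. This is zero: only $b_{m+1}$ can depend on $b_m$, so by (6) it changes sign with $b_m$.
- Type (ii), starting at $v_j$, contributes a positive multiple of $\mathbb E_0[\omega\,\Pi_j\chi]$.

Strategy (7) satisfies $\Pi_j\chi\equiv1$ for every stable $v_j$, so it maximizes all these contributions. Each mutable $v_i$ with $i\ge2$ has a stable predecessor. Hence these equations, read from last to first and combined with (6), determine (7) uniquely.

The game is rigid. The required wires are $b_{m+1}\chi$ and the mutable bits $b_i$ with $2\le i\le m$.

It follows that $F_T$ is realizable. Adding a block to the game with no bits gives a unique optimal strategy that has all the wires. $\square$

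## C APPENDIX FOR SEC. 3.2: IDENTIFICATION WITH MIN-MAX ANALYSIS

### C.1 PROOF FOR THM. 3.4: SUFFICIENCY

Assume $\mathrm{Need}(T)\subseteq T$. We show that every mixture $\mu$ of strategies can be replaced by a mixture with the same law of $(Y,\mathbf X_T)$, under which $Y\perp\mathbf X\mid\mathbf X_T$.

This suffices. By the minimax theorem, choose $\mu$ with Bayes risk $V(T)$ given $\mathbf X_T$. The new mixture has the same Bayes risk given $\mathbf X$, so $V(\mathbf X)\ge V(T)$.

By Thm. 3.2(1), we may assume that each $D$ uses only $F(D)$. If $\mathcal I$ is empty, (N2) shows that no active mutable node sees $Y$, and (N1) gives the conditional independence. Otherwise define

$$Q:=\bigcup_{D\in\mathcal I}R(D),\qquad C:=T\setminus(Q\cup\mathcal I),$$

and let $O$ be the set of active nodes outside $Q\cup T\cup\{Y\}$. We need four facts.

1. *An active uncoupled mutable node $A$ has $F(A)\subseteq O\cup C$.* By (N2), it does not see $Y$. If $F(A)$ met $R(D)$ for a coupled $D$, an active child of $A$ would be open for $D$. Then (N3) would put $A$ in $T$, and $A$ would be coupled.

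2. *Given the functions of the uncoupled nodes, every coupled $D$ can compute $\mathbf X_C$.* A stable node of $C$ is adjacent to $\star$ but outside $R(D)$, so $D$ sees it. A mutable $A\in C$ has $F(A)\subseteq I(D)$.

3. *Let $W\ne\star$ be active and stable. If $\sigma(W)$ meets $Q$ or $Y\in\mathrm{Fa}(W)$, then $\mathrm{Fa}(W)\subseteq Q\cup T\cup\{Y\}$. Otherwise $\mathrm{Fa}(W)\subseteq O\cup C$.* The first assertion follows from (N3) and (N1). For the second, Lemma B.1(a) shows that $W$ has no coupled parent.

4. *A coupled $D$ has $F(D)\subseteq T\cup\{Y\}\cup O$.* For $Z\in F(D)$, apply Lemma B.1(d) to the first coupled node that received $Z$. Either (N3) gives $Z\in T\cup\{Y\}$, or Fact 1 applies.

For a strategy $J$, the law of $(Y,\mathbf X_T)$ is a sum of products of stable tables and indicators that the mutable nodes obey $J$. Facts 1, 3 and 4 give

$$P_\mu(y,\boldsymbol x_T)=\psi(y,\boldsymbol x_T)\sum_{J,\boldsymbol x_O}\mu(J)\,\alpha_J(\boldsymbol x_O,\boldsymbol x_C)\,\beta_J(\boldsymbol x_O,y,\boldsymbol x_T).\tag{8}$$

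Here $\beta_J$ is the product of the indicators of the coupled nodes. The factor $\alpha_J$ collects the other active indicators and the tables of the second kind in Fact 3. The remaining tables, summed over the variables outside $T\cup\{Y\}$, give $\psi$.

Construct a new mixture as follows. The uncoupled nodes follow $J\sim\mu$. Independently, for each value $c$ of $\mathbf X_C$, draw $(J^c,\boldsymbol x_O^c)$ with probability proportional to $\mu(J^c)\alpha_{J^c}(\boldsymbol x_O^c,c)$, and arbitrarily if these weights vanish. Each coupled node computes $c$ by Fact 2. It then follows $J^c$, with $\boldsymbol x_O^c$ in place of its inputs from $O$.

The coupled indicators now average to

$$\bar\beta(y,\boldsymbol x_T)=\mathbb E\big[\beta_{J^c}(\boldsymbol x_O^c,y,\boldsymbol x_T)\big],\qquad c=\boldsymbol x_C .$$

Multiplying by $\psi\sum_{J,\boldsymbol x_O}\mu(J)\alpha_J$ recovers (8), so the law of $(Y,\mathbf X_T)$ is unchanged. In the new joint law of all variables, $y$ occurs only in $\bar\beta$ and in the tables of $Y$ and its stable children. These factors depend only on $(y,\boldsymbol x_T)$. Hence $Y\perp\mathbf X\mid\mathbf X_T$. $\square$

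### C.2 PROOF FOR THM. 3.4: NECESSITY

First let $v\in U$. Use binary variables and make all unmentioned nodes constant.

- If $v$ is a parent of $Y$, set $Y=v$.
- If $v$ is a stable child of $Y$, let $Y$ be uniform and set $v=Y$.
- Otherwise $v$ is a parent of a stable child $K$. Let $Y$ be uniform and set $K=Y\oplus v$.

In the first and third cases, let $v$ be an independent fair bit. This is part of the model if $v$ is stable, and a possible environment if $v$ is mutable. For the unweighted squared loss, $V(\mathbf X)=0$ and $V(\mathbf X\setminus\{v\})\ge1/4$.

The other variables are handled by the next lemma.

**Lemma C.1** (Forced Disclosure). *Let $v\in\mathrm{Need}(T)\setminus(T\cup U)$. There are a parity game with bits only at active nodes, a character $h$ in the bits of $Y$, and a character $g$ in the covariate bits, such that:*

*(a) every optimal strategy satisfies $h\equiv g$;*

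*(b) under some mixture of optimal strategies, $h$ is not almost surely a function of $\mathbf X\setminus\{v\}$.*

*Proof.* We use Sec. B.4 with the realizable sets $F_T$. Let $u$ be a new bit of $Y$.

**Case (N2).** Build a circuit for $v$. Multiply $r_{W_v}$ by a new bit $b$ of $v$, and multiply $r_\star$ by $u$. By (5), this forces $b=u\chi$, where $\chi=\prod_W o_W$. Collecting the bits of $Y$ on one side gives (a). Flipping $u$ changes $h$ and changes no covariate other than $v$. Both configurations have positive probability, which gives (b).

**Case (N3).** Let $D$ be coupled, let $W$ be open for $D$, and let $v\in\mathrm{Fa}(W)$ be mutable or seen by $D$. Choose a shortest sequence $D_0,\dots,D_q=D$ in $T\cap\mathbf X_M$ such that $D_0$ sees $Y$ and there are nodes $Z_i\in F(D_i)\setminus I(D_{i-1})$.

Give each $D_i$ a new bit $e_i$, and put $\theta:=e_0u$. Take keys $m_i$ at $Z_i$, made from wires into $D_i$. Since all $D_i$ lie in $T$, we may use the first score

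$$-\sum_{i=1}^q\mathbf 1\{m_i=1,\ e_i\ne\theta\}.$$

Its maximum is zero, attained exactly when $m_i=1$ always implies $e_i=\theta$.

For such strategies, $\theta$ is a function of the bits of $I(D_i)$ for every $i$. This is clear for $i=0$. If it holds for $i-1$, then $\theta$ does not depend on $Z_i$. We can therefore change a bit of $Z_i$ to make $m_i=1$, and read off $\theta$ as $e_i$. This procedure uses only the bits of $I(D_i)$.

Now build a circuit for $D$. Multiply $r_W$ by a new bit $\xi$ of $v$. Take $\theta b\,r_\star$ as a second score of much smaller weight, where $b$ is a new bit of $D$. By the previous paragraph, $\theta b$ is a function of $I(D)$, and it can be any such function. We may thus treat it as one new bit of $D$.

If $v$ is stable, only the whole circuit survives. If $v$ is mutable, (5) eliminates the patterns without $r_W$. The remaining patterns must be balanced outside $I(v)$, and there is a smallest one. In both cases the second score forces

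$$u\,e_0\,b\,\xi\,\chi\chi'\equiv1.\tag{9}$$

Here $\chi$ is a product of keys seen by $D$. If $v$ is mutable, $\chi'$ is a product of keys seen by $v$, and otherwise $\chi'=1$. Collecting the bits of $Y$ in (9) gives (a), with $h$ containing $u$.

For (b), let $s=\pm1$ be a uniform sign that selects one of two strategies. Set $e_0=su$. For $i\ge1$, set $e_i=s$ if $m_i=1$, and $e_i=1$ otherwise. Finally, set

$$b=s\,\xi\chi\quad(v\text{ stable}),\qquad\quad b=\chi,\ \ \xi=s\chi'\quad(v\text{ mutable}).$$

Both strategies satisfy (9) and are optimal. Take a configuration in which every $m_i=-1$, and flip $s$, $u$ and $\xi$ together. This changes $h$ and changes no covariate other than $v$. Both outcomes have positive probability. $\square$

Let $\Psi$ be the score of this game and $\Psi^*$ its optimal mean. Consider the loss

$$\Psi(y,\boldsymbol x_T)+\eta\,(h(y)-a)^2,\qquad a\in[-1,1].$$

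The predictor $g$ has risk $\Psi^*$ under optimal strategies. For small $\eta>0$, it has lower risk under each of the finitely many others. So $V(\mathbf X)\le\Psi^*$. Under the mixture in (b), the Bayes risk without $v$ exceeds $\Psi^*$. Hence $v$ is indispensable, and $T$ is not minimax sufficient. $\square$

## D APPENDIX FOR SEC. 3.3: PROOF FOR THM. 3.5

**Part 1.** The output satisfies $\mathrm{Need}(T^*)\subseteq T^*$, so it is minimax sufficient. Let $T'$ be any minimax sufficient set. It contains $U$. Suppose it contains the current set $T$ of the algorithm. Each $v\in\mathrm{Need}(T)\setminus T$ is indispensable for a loss depending on $\boldsymbol x_T$, and such a loss is allowed for $T'$. Thus $v\in T'$. By induction, $T^*\subseteq T'$.

**Part 2.** Members of $U$ were treated in Sec. C.2. Otherwise, let $v$ be added in the round with current set $T$.

By induction over the rounds, every active variable is $Y$, a stable child of $Y$, or an ancestor of one of these. Since $v\notin U$, some active mutable node sees $Y$, so $Y$ has a stable child. Let $K$ be the topologically last one. Then $K\in T$, and no variable that is a proper descendant of $K$ is active.

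Take the game of Lemma C.1, and add an independent uniform sign $\zeta$ to $Y$. Add to $K$ a fair mode indicator and a message, and define the weight, as follows.

- In mode 1, the message lists all bits of $Y$ except $\zeta$. The weight is $w=c+\Psi$, where the constant $c$ makes it positive.
- In mode 2, the message is $\zeta h$. The weight is $w=\eta$.

Because of the message, $w$ is a function of $\boldsymbol x_T$ alone. No mutable node with bits sees $K$.

First take $\zeta$ as the quantity to be predicted. Predict $0$ in mode 1, and the message times $g$ in mode 2. The weighted risk is

$$\tfrac12(c+\mathbb E\Psi)+2\eta\,\mathbb P(h\ne g).$$

Given $\zeta$, every strategy is a strategy of the original parity game. So for small $\eta$ this risk is at most $\tfrac12(c+\Psi^*)$.

Now remove $v$ and use the mixture of Lemma C.1(b), which ignores $\zeta$. In mode 1, $\zeta$ is independent of the covariates, and this mode contributes $\tfrac12(c+\Psi^*)$ to the Bayes risk. In mode 2, the message is independent of the original bits, so $\zeta$ is undetermined whenever $h$ is. This mode contributes a positive amount, and $v$ is indispensable.

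Finally, encode $Y$ as the real number $\zeta+\delta\kappa$, where $\kappa\in[0,1]$ is an injective code for its other bits. With predictions in $[-2,2]$, all risks change by $O(\delta)$ uniformly. The strict gap therefore persists for small $\delta>0$.

**Part 3.** Again let $v\notin U$, and take $T=\mathrm{Fa}(K)\setminus\{Y\}$ for the given child $K$. No variable that is a proper descendant of $K$ is active, so the construction of Part 2 applies. Its weight is now a function of $\mathrm{Fa}(K)$.

Let the mechanism of $K$ additionally reveal $\zeta$ with probability $1-w/\max w$, and report a blank otherwise. The predictor above outputs $\zeta$ when it is revealed. Both risk bounds of Part 2 then hold for the unweighted loss, divided by $\max w$. The same encoding of $Y$ completes the proof. $\square$
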